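# Superlinear Lower Bounds for Learning Unions of Convex Sets in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62H30, 62C20. Secondary 52A27, 68Q32.

*Key words and phrases.* Classification, model selection, covering numbers, unions of convex sets, minimax lower bounds, Nikodym sets.

## Abstract

An unknown union of $k$ convex sets is to be estimated from $n$ uniformly distributed points of $[0,1]^d$, labelled without noise. Lugosi and Nobel treated such classes by bounding the complexity of each convex set separately. We ask how far the resulting dependence on $k$ can be improved. If the sets are disjoint, or if $d=2$, the minimax risk is at most a power of $k/n$, up to logarithmic factors.

We show that no bound of this form holds for overlapping sets when $d\ge3$. For each integer $A\ge5$ and all sufficiently large $k$, the minimax risk after $k^{1+1/(48A)}$ observations is at least $k^{-2^{-A}}$. For each $\beta<1/3$ and all sufficiently large $k$, the risk after $k\exp((\log k)^\beta)$ observations exceeds a universal constant. Lower bounds for covering numbers, balanced covering radii and oracle inequalities follow. The proofs construct overlapping convex sets, each of which controls many regions that no other set enters.

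## 1 Introduction

Let $X$ be uniformly distributed on $[0,1]^d$, $d\ge2$, and let $\mathcal F_k$ consist of the indicator functions of unions of at most $k$ convex sets. Suppose that $Y=f(X)$ for an unknown $f\in\mathcal F_k$. The risk of a classification rule $g$ is $L(g)=\mathbf P\{g(X)\ne Y\}$. We study the minimax risk
$$R_d(k,n)=\inf_{g_n}\ \sup_{f\in\mathcal F_k}\mathbf EL(g_n),$$
where $g_n$ is constructed from a sample $T_n$ of $n$ independent copies of $(X,Y)$. The estimate may depend on $k$, and it need not belong to $\mathcal F_k$.

### 1.1 Complexity of a union

Lugosi and Nobel (1999) used the sequence $\mathcal F_1,\mathcal F_2,\ldots$ to show that empirical complexities permit model selection among classes of infinite VC dimension. They bounded the shatter coefficient of $\mathcal F_k$ by the $k$th power of that of $\mathcal F_1$. From this they obtained consistency in every dimension, and the rate $k/\sqrt n$ for noiseless data in the plane.

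The same reasoning can be applied to covering numbers. Let $\mathcal N_k(\epsilon)$ be the least number of rules needed to approximate every member of $\mathcal F_k$ within $\epsilon$ in $L_1([0,1]^d)$. Bronshtein (1976) proved that $\log\mathcal N_1(\epsilon)\le C_d\,\epsilon^{-(d-1)/2}$. Approximating each of the $k$ sets within $\epsilon/k$, and using (3) below, gives
$$R_d(k,n)\le C_d\,k\,n^{-2/(d+1)}.\tag{1}$$
The exponent of $n$ is the usual one for a single convex set; see Brunel (2018). However, (1) says nothing until $n$ is of order $k^{(d+1)/2}$.

For disjoint sets one can do much better. A convex body contains a polytope with $C_d\,\epsilon^{-(d-1)/2}$ vertices that misses at most a fraction $\epsilon$ of its volume (Bronshtein and Ivanov, 1975). For disjoint bodies these errors add up to at most $\epsilon$, and rounding the vertices leads to the risk bound
$$C_d\left(\frac{k\log n}{n}\right)^{2/(d+1)}.\tag{2}$$
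The question considered here is whether (1) can be improved to (2), or to any power of $k/n$, when the sets may overlap.

### 1.2 Overlapping sets

The theory of VC classes suggests that overlap should cost little. Taking $k$-fold unions multiplies a finite VC dimension by $O(k\log k)$ (Blumer et al., 1989). Eisenstat and Angluin (2007) and Csikós, Mustafa and Kupavskii (2019) showed that the logarithm can be necessary. For unions of convex sets under the uniform distribution, we know of no earlier lower bound that exceeds the order $k\log k$ at fixed accuracy and in fixed dimension.

In the plane, (2) does hold up to logarithmic factors. We show that in dimension three no power of $k/n$ bounds the risk. The examples consist of thin plates arranged as in a Nikodym set. Most of each plate is hidden among the others, but each has many small parts that belong to it alone, and these parts have a large total volume. The private parts of a plate lie along a parabola, so a convex subset of the plate can include or omit each of them independently.

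### 1.3 Summary

Section 2 states the lower bound at polynomial accuracy and discusses the origins of the method. Section 3 states the lower bound at fixed accuracy. Section 4 contains consequences for model selection and covering numbers, and treats the planar case. The two theorems are proved in Section 5.

## 2 The first lower bound

### 2.1 Preliminaries

Logarithms are natural unless a base is shown. We use the standard inequality
$$R_d(k,n)\le 2\epsilon+\frac{2\log\mathcal N_k(\epsilon)}{n}.\tag{3}$$
To verify it, let $\widehat L_n$ denote empirical risk. Every rule $g$ satisfies $\mathbf E\exp\{n(L(g)/2-\widehat L_n(g))\}\le1$. Hence the expected maximum of $L/2-\widehat L_n$ over a minimal $\epsilon$-cover is at most $n^{-1}\log\mathcal N_k(\epsilon)$. The minimizer of $\widehat L_n$ over the cover has expected empirical risk at most $\epsilon$, and (3) follows.

### 2.2 Polynomial accuracy

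**Theorem 1** *For every integer $A\ge5$ there is a number $k_0(A)$ such that, for all $d\ge3$ and $k\ge k_0(A)$,*
$$R_d(k,n)\ \ge\ k^{-2^{-A}}\qquad\text{whenever}\qquad n\le k^{1+1/(48A)}.$$

Thus, for small fixed $\eta$, accuracy $k^{-\eta}$ requires $k^{1+c/\log(1/\eta)}$ observations. A sample size of the form $k\,\epsilon^{-C}$ for accuracy $\epsilon$ would amount to only $k^{1+C\eta}$.

**Corollary 1** *Let $d\ge3$. For every $b>0$ there are $\gamma,\eta>0$ such that, for all large $k$ and $n=\lfloor k^{1+\gamma}\rfloor$,*
$$R_d(k,n)\ge k^{\eta}\,(k/n)^b.$$

**Proof:** Put $\gamma=1/(48A)$, with $A$ so large that $2^{-A}\le b\gamma/3$, and take $\eta=b\gamma/2$. □

**Remark 1.** We do not determine the minimax rate for $d\ge3$, and a wide gap remains between Theorem 1 and (1). The constant 48 has not been optimized, and the proof gives a very large $k_0(A)$.

### 2.3 Discussion

The closest constructions come from the minimal distance problem. There one seeks many lines, each carrying a marked point that is far from all the other lines. Logunov and Zakharov (2025) placed affine copies of one such configuration inside another. Hunter, Pohoata, Verstraete and Zhang (2026) used tangents to parabolas and square-difference-free sets. Pohoata (2026) obtained the sharp exponent in the plane by working in a number field. He fixed one linear functional, used a positive definite form to exclude incidences, and converted nonvanishing into separation through the field norm. We borrow that device for Theorem 1. For Theorem 2 we borrow the combination of quadratic residues, the Chinese remainder theorem and digit expansions used by Green and Ruzsa (2019) for the arithmetic Kakeya problem.

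Two further ingredients are needed here. First, the private regions must have large total volume. In Theorem 1 this is arranged by a sequence of refinements in which the number of subclasses is squared from one step to the next. That is why $A$ enters one exponent linearly and the other exponentially. Second, a convex set cannot choose freely among regions that lie on a line. Identity (4) below turns a family of lines with private points into a family of planes with private parabolas.

## 3 The second lower bound

The accuracy in Theorem 1 tends to zero with $k$. A different construction applies at fixed accuracy.

**Theorem 2** *There are universal constants $c_0>0$ and $B_0<\infty$ such that the following holds for every $d\ge3$ and $0<\beta<1/3$. Let $n=\lfloor k\exp((\log k)^\beta)\rfloor$.*

1. *For all sufficiently large $k$, $R_d(k,n)\ge c_0$.*
2. *There are densities $\phi_k\le B_0$ on $[0,1]^d$ such that, when $X$ has the known density $\phi_k$, the minimax risk over $\mathcal F_k$ tends to $1/2$ as $k\to\infty$.*

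**Remark 2.** The factor $\exp((\log k)^\beta)$ exceeds every power of $\log k$. In part 2, no estimate does asymptotically better than tossing a coin. For disjoint sets under the same densities, the risk can be made to tend to zero as soon as $n/(k\log k)\to\infty$.

## 4 Applications

### 4.1 Model selection

Suppose that an estimate satisfies an oracle inequality
$$\mathbf EL(g_n)-L^*\le\inf_k\Big[\Delta(k,n)+C\big(\inf_{f\in\mathcal F_k}L(f)-L^*\big)\Big]$$
whenever $X$ is uniform, where $L^*$ is the Bayes risk. Noiseless targets show that $\Delta(k,n)\ge R_d(k,n)$. By Corollary 1, for $d\ge3$ no procedure admits a term $\Delta(k,n)=(k/n)^b n^{o(1)}$ with $b>0$.

The balanced covering radius of Lugosi and Nobel is
$$\bar r_n^{(k)}=\inf\Big\{r:\ r\ge\sqrt{8n^{-1}\log\mathbf EN(X_1^n,r/2,\mathcal F_k)}\Big\}\vee\sqrt{8/n},$$
where $N(X_1^n,\cdot,\mathcal F_k)$ is the empirical $L_1$ covering number. They show that empirical risk minimization over $\mathcal F_k$ has expected estimation error at most $8\bar r_n^{(k)}$. Therefore $\bar r_n^{(k)}\ge R_d(k,n)/8$. In particular, for $d\ge3$ this radius stays bounded away from zero at the sample sizes of Theorem 2.

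### 4.2 Covering numbers

**Corollary 2** *If $d\ge3$ and $\beta<1/3$, then for all large $k$,*
$$\log\mathcal N_k(c_0/4)\ge k\exp((\log k)^\beta).$$

**Proof:** Apply (3) and Theorem 2 with a slightly larger $\beta$. □

The unions of polytopes in the cube with $V$ vertices in total have covering numbers $\exp(O(V\log V))$ at any fixed radius, as one sees by rounding the vertices. It follows that, for large $k$, some unions of $k$ convex sets in $[0,1]^3$ cannot be approximated within volume $c_0/8$ using fewer than $k\exp((\log k)^\beta)$ vertices.

### 4.3 The plane

The following elementary result shows that the restriction $d\ge3$ is necessary. It also improves the planar rate $k/\sqrt n$ as far as possible, up to logarithms.

**Proposition 1** *There are universal constants $c,C>0$ such that, for $n\ge\max(k,3)$,*
$$c\,(k/n)^{2/3}\le R_2(k,n)\le C\,(k\log^2n/n)^{2/3}.$$

**Proof:** Fix $\epsilon\le1/2$ and put $s=\lceil\epsilon^{-1/2}\rceil$. Consider one convex subset of the square, which may be assumed closed. Let $[a,b]$ be its horizontal projection and $w(x)$ the length of its vertical section at $x$. The function $w$ is concave.

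Discard an interval of length at most $\epsilon/k$ at each end of $[a,b]$. Divide the rest dyadically into $O(\log(k/\epsilon))$ intervals $J$, each at distance at least $|J|$ from both $a$ and $b$. If $W=\max_Jw$, concavity gives $w\ge W/2$ and $|w'|\le W/|J|$ on $J$. Cut $J$ into at most $2s$ intervals of length at most $|J|/s$, inside each of which $w'$ decreases by at most $2W/(s|J|)$. Linear interpolation of $w$ then has error at most $W/(2s^2)\le\epsilon w$. We obtain an inscribed polygon with $O(s\log(k/\epsilon))$ vertices that contains a fraction $1-\epsilon$ of each retained section.

Do this for all $k$ sets. On any vertical line, the retained sections have a subfamily with the same union that covers no point more than twice. The polygons therefore miss length at most $2\epsilon$ of that union. Including the discarded ends, they miss area at most $4\epsilon$. Rounding vertices to a grid of mesh about $\epsilon/k$ gives
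$$\log\mathcal N_k(C\epsilon)\le Ck\epsilon^{-1/2}\log^2(k/\epsilon).$$
Now use (3) with $\epsilon=(k\log^2n/n)^{2/3}$. If this number exceeds $1/2$, the upper bound is trivial.

For the lower bound, inscribe a regular $m$-gon in a disc. The union of the polygon with any collection of the $m$ remaining caps is convex. Put an affine copy of this figure in each of $k$ equal strips of the square, and include each cap independently with probability $1/2$. With $m=\lceil C(n/k)^{1/3}\rceil$, each cap contains no observation with probability at least $1/2$. In that case the data say nothing about it. The caps have total area of order $m^{-2}$, which gives the bound. □

## 5 Proofs

### 5.1 Plates and separators

Disjoint measurable sets $E_i\subseteq[0,1]^d$ are *shattered* if, for every choice of bits $\xi_i$, some $f\in\mathcal F_k$ equals $\xi_i$ on $E_i$ for all $i$. The first lemma is a standard information bound.

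**Lemma 1** *Suppose that finitely many shattered sets have total volume $V>0$, and that each has volume at most $V/N$. Then*
$$R_d(k,n)\ge V\left(\tfrac12-\sqrt{n/(2N)}\right).$$
*If $X$ is instead uniform on their union, the minimax risk is at least $\frac12-\sqrt{n/(2N)}$.*

**Proof:** Discard sets of volume zero, and let the $\xi_i$ be independent fair bits. Let $v_i$ be the volume of $E_i$, and let $e_i$ be the probability that $g_n$ errs at an independent uniform point of $E_i$. The inequalities of Fano and Pinsker give $I(\xi_i;T_n)\ge2(1/2-e_i)^2$. Since the bits are independent of each other and of $X_1^n$,
$$\sum_iI(\xi_i;T_n)\le I(\xi;Y_1^n\mid X_1^n)\le n\log2\le n.$$
By the Cauchy–Schwarz inequality, $\sum_iv_i(1/2-e_i)\le(V^2/N)^{1/2}(n/2)^{1/2}$. This holds under either distribution of $X$, and both claims follow. □

A *base* consists of a rectangle $\Omega\subset\mathbb R^2$, a finite set $\Gamma$, and a number $h>0$, such that the *cells* $Q_t=t+[0,h]^2$, $t\in\Gamma$, are disjoint subsets of $\Omega$. The cells occupy the fraction $\mu=|\Gamma|h^2/\mathrm{area}(\Omega)$ of the rectangle. A *plate* of thickness $\delta$ is a convex set
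$$\{(y,z):\ y\in\Omega,\ \varphi(y)<z<\varphi(y)+\delta\},$$
whose *lower face* $\varphi$ is affine and satisfies $0\le\varphi\le1-\delta$ on $\Omega$. Its *section* at $y$ is the interval $(\varphi(y),\varphi(y)+\delta)$.

**Definition:** Let $\pi$ be a partition of a subset of $\Gamma$. Assign to each class a list of at most $1/\delta$ plates of thickness $\delta$. A plate is *isolated* at $y$ if its section at $y$ is disjoint from the section of every other plate in every list. The lists form a *$(\delta,\rho)$-separator* for $\pi$ if, for every class $S$, every $t\in S$ and every $y\in Q_t$, at least $\rho/\delta$ plates in the list of $S$ are isolated at $y$.

To *nest* one list in another, take all lower faces $\varphi+\delta\varphi'$ with thickness $\delta\delta'$. Here $\varphi,\delta$ belong to the outer list and $\varphi',\delta'$ to the inner one. Each new plate lies inside the corresponding outer plate.

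**Lemma 2** *Suppose that $\pi$ has a $(\delta,\rho)$-separator, and that each class of $\pi$ has a partition with a $(\delta',\rho')$-separator. Then the resulting refinement of $\pi$ has a $(\delta\delta',\rho\rho')$-separator.*

**Proof:** Nest the list of each subclass in the list of its class. A new plate is isolated at $y$ whenever its outer and inner plates are isolated at $y$ in their respective separators. □

A class is in *convex position* if each of its cells is disjoint from the convex hull of its other cells.

**Lemma 3** *Let $\pi$ be a partition of $\Gamma$ into classes in convex position, with a $(\delta,\rho)$-separator. If $d\ge3$ and $k\ge|\pi|/\delta$, then the hypothesis of Lemma 1 holds with*
$$V\ge\rho\mu,\qquad N=\frac{k\rho|\Gamma|}{2|\pi|}.$$

**Proof:** For a plate $P$ in the list of a class $S$, and for $t\in S$, put
$$E_{P,t}=\{(y,z)\in P:\ y\in Q_t,\ P\text{ is isolated at }y\}.$$
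These sets are disjoint. Choose any subset $S_P\subseteq S$ for each plate $P$, and keep the part of $P$ that lies over the convex hull of $\bigcup_{t\in S_P}Q_t$. The union of these convex sets contains $E_{P,t}$ if $t\in S_P$, and is disjoint from $E_{P,t}$ otherwise. At most $|\pi|/\delta$ convex sets are used.

Relative to $\Omega\times[0,1]$, each $E_{P,t}$ has volume at most $\mu\delta/|\Gamma|$, and their total volume is at least $\rho\mu$. Cut $[0,1]^3$ into $j=\lfloor k\delta/|\pi|\rfloor$ equal slabs, and put an affine copy of the construction in each. The total volume is then at least $j\rho|\Gamma|/\delta\ge N$ times the volume of any one set. For $d>3$, take products with $[0,1]^{d-3}$. □

In both constructions the final classes lie on parabolas $x_2-x_1^2=u$, in suitable coordinates. They are separated by means of the affine functions
$$\begin{aligned}F(x)&=b+v(x_2+Kx_1)+e(x_1+K)\\&=\big[\,b+v(x_2-x_1^2)\,\big]+(K+x_1)(e+vx_1).\end{aligned}\tag{4}$$
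The second expression shows that, modulo $K+x_1$, the function $F$ depends only on the parabola through $x$.

Suppose that the abscissae of a class on such a parabola lie in $[0,M']$ and are at least $g$ apart. If its cells have side $h'$ in these coordinates, then the class is in convex position provided that
$$2(1+2M')h'<g^2.\tag{5}$$
Indeed, fix a point $x$ of the class. The affine function $x'\mapsto x_2'-u-2x_1x_1'+x_1^2$ equals $(x_1'-x_1)^2$ on the parabola, and it varies by at most $(1+2M')h'$ on each cell.

### 5.2 The first construction

Fix $A\ge5$, and put
$$D=(6A+7)2^A,\qquad H=w^{2^A},\qquad M=H^{1/8},$$
where the integer $w$ is sufficiently large in terms of $A$. Constants in this subsection depend only on $A$.

Let $\alpha=2^{1/D}$ and $\mathcal O=\mathbb Z[\alpha]\subset\mathbb R$. Each $x\in\mathcal O$ has a unique expansion $x=\sum_{i=0}^{D-1}x^{(i)}\alpha^i$ with integer coefficients. Write
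$$\|x\|=\max_i|x^{(i)}|,\qquad \ell(x)=x^{(D-1)},\qquad x^*=\sum_ix^{(i)}\alpha^{D-1-i}.$$
Multiplying out gives
$$\|ux\|\le2D\|u\|\|x\|,\qquad \ell(u^*x)=\sum_iu^{(i)}x^{(i)}.\tag{6}$$
Every conjugate of $x$ has modulus at most $2D\|x\|$. If $x\ne0$, the product of the conjugates is a nonzero integer, so
$$(2D\|x\|)^{1-D}\le|x|\le2D\|x\|.\tag{7}$$

Let $[m]$ be the set of the $m^D$ elements whose coefficients lie in $\{0,\ldots,m-1\}$. We call a translate of $[m]$ a box of side $m$. Take the base
$$\Omega=[0,H]^2,\qquad\Gamma=[H/w]\times[H/w],\qquad h=H^{-D-1}.$$
By (7), the cells are disjoint and lie in $\Omega$. We have $\mu=w^{-2D}H^{-4}$.

**Lemma 4** *Let $\pi$ be a partition of $S\subseteq\Gamma$. Suppose that each class has a list of $H^{D-1}$ affine functions with coefficients in $\mathcal O$, such that:*

1. *the two slopes of each function, and its values on $S$, satisfy $\|\cdot\|\le CH$;*
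2. *at each point $t$ of a class, each function in the list of that class takes a value that no other function in any list takes at $t$.*

*If $H$ is large in terms of $C$ and $D$, then $\pi$ has an $(H^{-D-2},H^{-3})$-separator.*

**Proof:** By (7), each function $F$ satisfies $|F|\le C'H^2$ on $\Omega$ and varies by at most $C'H^{-D}$ on a cell. Also by (7), two different values at $t$ differ by at least $cH^{1-D}$. Use the lower faces $1/2+F/(4C'H^2)$. Two faces that differ at $t$ then differ throughout $Q_t$ by at least
$$\frac{cH^{1-D}-2C'H^{-D}}{4C'H^2}>H^{-D-2}.$$
Thus all $H^{D-1}$ plates of the class of $t$ are isolated on $Q_t$. □

**Lemma 5** *Let $S\subseteq\Gamma$ be a product of two boxes, one of which has side $Wm$, where $W,m$ are positive integers with $W^2m\le H$. The partition obtained by cutting this box into $W^D$ boxes of side $m$ has an $(H^{-D-2},H^{-3})$-separator.*

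**Proof:** Suppose that the box is the first factor, $o+[Wm]$. Its parts are $o+m\tau+[m]$, for $\tau\in[W]$. To part $\tau$ assign the functions $F(y)=b+2\tau^*(y_1-o)$, where
$$\ell(b)=\sum_i\big(\tau^{(i)}-m\tau^{(i)}(\tau^{(i)}+1)\big)$$
and the other $D-1$ coefficients of $b$ range over $\{0,\ldots,H-1\}$. Condition 1 of Lemma 4 follows from (6) and $W^2m\le H$.

For $t\in S$, put $x=t_1-o$. By (6),
$$\ell(F(t))=\sum_i\psi(\tau^{(i)},x^{(i)}),\qquad\psi(j,a)=(2a+1)j-mj(j+1).$$
Since $\psi(j,a)-\psi(j-1,a)=2a+1-2mj$, the only integer maximizing $\psi(\cdot,a)$ is $\lfloor a/m\rfloor$. Hence $\ell(F(t))$ is strictly larger for the list of the part containing $t$ than for any other list. Functions in the same list differ by nonzero constants, so condition 2 holds. □

**Lemma 6** *Let $S=o+[M]\times[M^2]\subseteq\Gamma$, and use the coordinates $x=y-o$. Partition $S$ according to the value of $x_2-x_1^2$. There are at most $CM^{2D}$ classes, all in convex position, and the partition has an $(H^{-D-2},H^{-3})$-separator.*

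**Proof:** Each label $u=x_2-x_1^2$ satisfies $\|u\|\le(2D+1)M^2$, which bounds the number of classes. By (7), condition (5) holds with $M'=2DM$, $g=(2DM)^{1-D}$ and $h'=M^{-8D-8}$.

To the label $u$ assign the functions (4) with
$$v=2u^*,\qquad e\in[M^4],\qquad \ell(b)=-\sum_i(u^{(i)})^2,$$
the other coefficients of $b$ ranging over $\{0,\ldots,M^4-1\}$. This gives $M^{8D-4}$ functions, of which we keep $H^{D-1}$. Let $\Phi$ denote the bracket in (4), and let $\zeta=e+vx_1$. On $S$ we have $\|\Phi\|\le C_1M^4$ for an integer constant $C_1$. Take $K=4C_1M^4$. Since $H=M^8$, condition 1 of Lemma 4 holds.

Suppose that two functions agree at a point $x$ with label $u$, and that the first belongs to the list of $u$. Let the second have parameters $u',b',e'$. Then $(K+x_1)(\zeta-\zeta')=\Phi'-\Phi$. If $\zeta\ne\zeta'$, the left side has norm at least $K-2DM>2C_1M^4$, which is impossible. Thus $\zeta=\zeta'$ and $\Phi=\Phi'$. By (6),
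$$0=\ell(\Phi)-\ell(\Phi')=\sum_i(u^{(i)}-u'^{(i)})^2.$$
Hence $u=u'$, and then $b=b'$ and $e=e'$. This proves condition 2. □

**Proof of Theorem 1:** Start with the single class $\Gamma$. For $a=1,\ldots,A-1$, apply Lemma 5 to each factor of every class, with
$$W=w^{2^{a-1}},\qquad m=H/W^2.$$
Step $a$ reduces the side of the boxes from $H/w^{2^{a-1}}$ to $H/w^{2^a}$. After these steps both sides equal $H^{1/2}=M^4$. Apply Lemma 5 once more to each factor, reducing the sides to $M$ and $M^2$. Finally apply Lemma 6.

There have been $2A+1$ refinements. By Lemma 2, the final partition $\pi$ has a separator with
$$\delta=H^{-(D+2)(2A+1)},\qquad\rho=H^{-6A-3}.$$
Moreover $|\pi|\le H^{2D}$ and $|\Gamma|/|\pi|\ge cM^D=cH^{D/8}$. Since $6A+7=D2^{-A}\le D/32$, we obtain
$$\frac{|\pi|}{\delta}\le H^{3AD},\qquad\rho\mu=H^{-3D2^{-A}},\qquad\frac{\rho|\Gamma|}{2|\pi|}\ge c'H^{3D/32}\ge8H^{D/12}.$$

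Given a large $k$, choose the largest $w$ for which $H^{3AD}\le k$. Then also $k\le H^{4AD}$. If $n\le k^{1+1/(48A)}$, then $n\le kH^{D/12}\le N/8$, with $N$ as in Lemma 3. Lemmas 1 and 3 give
$$R_d(k,n)\ge\tfrac14H^{-3D2^{-A}}\ge\tfrac14k^{-2^{-A}/A}\ge k^{-2^{-A}}$$
for large $k$. □

### 5.3 The second construction

For Theorem 2, both $\mu$ and $\rho$ must stay bounded below. We use integer points with cells of fixed size, and refinements whose losses are summable.

**Lemma 7** *Let $\Lambda\ge16$ be an integer, let $7\le p\le\Lambda$ be a prime, and put $l=\lceil\log_2p\rceil$. Let $S\subseteq\Gamma$, and let $x$ be an affine function with $|x|\le\Lambda$ on $\Omega$. Suppose that $x(t)$ is an integer and $0\le x(y)-x(t)\le p^{-3}$ whenever $t\in S$ and $y\in Q_t$. Then the partition of $S$ according to $x(t)\bmod p$ has a $(\delta,(1-5/p)^l)$-separator, where $\delta\ge\Lambda^{-5pl}$ depends only on $p$ and $\Lambda$.*

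**Proof:** Put $J=4p^2\Lambda$, $U=p(J+4\Lambda)$ and $\theta=(1-p^{-2})/U$. Then $\theta\ge\Lambda^{-5}$ and $(1-p^{-2})^2\le pJ\theta\le1$. For $\sigma\in\{0,\ldots,p-1\}$, let $\mathcal E_\sigma$ be the list of plates of thickness $\theta$ with lower faces
$$\frac{a(x-\sigma)+pj+2p\Lambda}{U},\qquad 0\le a<p,\quad0\le j<J.$$
The numerator lies in $[0,U-1]$ on $\Omega$. If $\nu$ is its value at $t\in S$, the section at any $y\in Q_t$ lies in $(\nu/U,(\nu+1)/U)$. There are two cases.

* If $x(t)\not\equiv\sigma\pmod p$, the integers $\nu$ are distinct, so the sections are disjoint.
* If $x(t)\equiv\sigma\pmod p$, every $\nu$ is a multiple of $p$, so the sections are covered by $U/p$ intervals of length $1/U$.

We first separate two disjoint nonempty sets of residues, $I$ and $I'$. To $I$ assign the list obtained by nesting $\mathcal E_{\sigma_1},\ldots,\mathcal E_{\sigma_p}$, from the outside inwards, where the $\sigma_i$ run through $I'$ with repetitions. Define the list of $I'$ symmetrically. Each list has thickness $\theta^p$ and has between $(1-2/p)\theta^{-p}$ and $\theta^{-p}$ members.

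Let $x(t)\equiv\sigma\in I$ and $y\in Q_t$. The sections in the list of $I$ are disjoint. The list of $I'$ has the factor $\mathcal E_\sigma$ in some position $i$. Its sections are therefore covered by at most $\theta^{1-i}U/p$ intervals, each of length $\theta^{i-1}/U\ge\theta^p$. These intervals have total length at most $1/p$. An interval of length $\lambda\ge\theta^p$ meets at most $3\lambda\theta^{-p}$ disjoint sections. Thus at least $(1-5/p)\theta^{-p}$ plates in the list of $I$ are isolated at $y$, and the two lists form a $(\theta^p,1-5/p)$-separator.

Now halve the set of residues $l$ times and apply Lemma 2. A class that needs no further splitting is given $\lfloor\theta^{-p}\rfloor$ disjoint horizontal plates. □

Let $m$ be a large integer, and let $q$ be the product of the odd primes up to $m$. Put
$$M=\lfloor\sqrt{q/2}\rfloor,\qquad r=\left\lceil\frac{\log(5m^2)}{\log(3/2)}\right\rceil,\qquad B=(4r+2)q^3,\qquad K=B^r.$$
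By Chebyshev's estimates, $\log M$ is of order $m$ and $\log K=O(m\log m)$. A *label* is an integer in $(-M^2,M^2)$. Distinct labels are distinct modulo $q$.

**Lemma 8** *Each label $u$ can be given a list of at most $K$ functions $\Phi(\xi)=b+v\xi$, with integer coefficients and $0\le v<K$, such that:*

1. *every function takes values in $[0,K)$ at all labels;*
2. *at least $K/4$ functions in the list of $u$ take a value at $u$ that no other function in any list takes at $u$.*

**Proof:** The list of $u$ consists of the functions
$$\Phi(\xi)=\sum_{i=0}^{r-1}B^i\big(a_i+a_i^2(\xi-u)+qj_i+q^3\big),\qquad0\le a_i<q,\quad0\le j_i<4rq^2.$$
The slope is less than $K$ because $a_i^2<B$. At every label, the expressions in parentheses lie in $[0,B)$, so they are the base $B$ digits of $\Phi$. The list has $(4rq^3)^r=K(1+1/(2r))^{-r}\ge K/2$ members, and their values at $u$ are distinct.

Fix a label $\xi\ne u$. Let $\omega(\xi-u)$ be the number of primes $p\mid q$ that do not divide $\xi-u$. Modulo each such prime, the $i$th digit is a quadratic polynomial in $a_i$, so it takes at most $(p+1)/2\le2p/3$ values. Since $q\mid B$, the Chinese remainder theorem shows that the list of $u$ takes at most $K(2/3)^{r\omega(\xi-u)}$ values at $\xi$. The differences $\xi-u$ are distinct and nonzero modulo $q$, and hence
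$$\sum_{u\ne\xi}(2/3)^{r\omega(\xi-u)}\le\prod_{p\mid q}\big(1+(p-1)(2/3)^r\big)-1\le e^{1/5}-1<\tfrac14.$$
Thus fewer than $K/4$ of the values taken at $\xi$ by its own list are taken by other lists. □

**Proof of Theorem 2:** By Bertrand's postulate, choose primes $p_i\in[a_i,2a_i]$, not necessarily distinct, where $a_i=\lceil C_0\,i\log^3(i+1)\rceil$. Fix the universal constant $C_0$ so large that $p_i\ge7$ and
$$\sum_{i\ge1}\frac{10\lceil\log_2p_i\rceil}{p_i}\le\frac12.\tag{8}$$
Then $h=\inf_i2^{i-1}p_i^{-3}$ is a universal constant in $(0,1/2)$. Put
$$G_i=p_1\cdots p_i,\qquad s=\lceil3\log_2K\rceil,\qquad G=G_s\ge K^3,\qquad\Lambda=GM^2,$$
with $G_0=1$. Take $\Omega=[0,GM]\times[0,GM^2]$, and let $\Gamma$ consist of the integer points of $[0,GM)\times[0,GM^2)$. Then $\mu=h^2$.

*Step 1: Residue classes.* For $i=1,\ldots,s$, refine the classes modulo $G_{i-1}$ into classes modulo $G_i$, one coordinate at a time. To do so, apply Lemma 7 with $p=p_i$ and $x=(y_j-o_j)/G_{i-1}$, where $o_j\in[0,G_{i-1})$ is the residue of the $j$th coordinate in the current class. The lemma applies because $h/G_{i-1}\le p_i^{-3}$. By Lemma 2 and (8), the partition of $\Gamma$ modulo $G$ has a $(\delta_1,1/2)$-separator, with
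$$\log(1/\delta_1)\le10\log\Lambda\sum_{i\le s}p_i\lceil\log_2p_i\rceil=O(s^3\log^5s).$$

*Step 2: Parabolas.* Fix a class, with residue $o\in[0,G)^2$. In the coordinates $x=(y-o)/G$, it is the grid $\{0,\ldots,M-1\}\times\{0,\ldots,M^2-1\}$, and its cells have side $h/G$. Partition it by the label $x_2-x_1^2$. There are fewer than $2M^2$ subclasses, and by (5) they are in convex position.

To the label $u$ assign the functions (4), where $b+v\xi$ runs through the list of Lemma 8 and $e\in\{0,\ldots,K^2-1\}$. At a grid point, the bracket in (4) lies in $[0,K)$. Division by $K+x_1$ therefore recovers both the bracket and $e+vx_1$ from $F(x)$. Consequently, at each grid point with label $u$, at least $K^3/4$ functions of the list of $u$ take an integer value shared with no other function. Each list has at most $K^3$ members.

On the grid, $0\le F<4K^3$. The slopes of $F$ in the coordinates $x$ are nonnegative, with sum at most $3K^2$. Every point of $\Omega$ is within one unit of a grid point in each of these coordinates. Thus $-3K^2\le F\le4K^3+3K^2$ on $\Omega$. On a cell, $F$ exceeds its value at the grid point by an amount between $0$ and $3K^2h/G\le1/2$. The lower faces $(F+K^3)/(6K^3)$ therefore define a $(1/(12K^3),1/48)$-separator.

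*Step 3: Choice of parameters.* By Lemma 2, the final partition $\pi$ has a $(\delta,1/96)$-separator. Since $s=O(m\log m)$,
$$|\Gamma|/|\pi|\ge M/2,\qquad\log(|\pi|/\delta)=O(m^3\log^8m).$$
Choose $\beta<\beta'<1/3$ and $m=\lceil(\log k)^{\beta'}\rceil$. For large $k$ we have $|\pi|/\delta\le k$, so Lemma 3 gives
$$V\ge h^2/96,\qquad N\ge kM/384\ge k\exp\big(c(\log k)^{\beta'}\big).$$
Thus $n/N\to0$. Both assertions now follow from Lemma 1, with $c_0=h^2/384$ and $B_0=96/h^2$. □
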